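# The Exact Price of a Budget in Kernel-based Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel-based subspace tracker represents its subspace through stored data, and on a long stream it can afford only a fixed budget of $B$ of them. This paper determines how much accuracy the budget costs, with no statistical assumption on the data. When the stream may react to the tracker, the best achievable ratio of cumulative tracking error to the error of batch rank-$r$ kernel PCA is exactly $\big(\frac{B+1}{B+1-r}\big)^2$. One randomized rule attains this ratio for all $r\le B$ at once, using $B+1$ kernel evaluations and $O(B^2)$ operations per datum. For streams fixed in advance, the best ratio equals that of offline column subset selection. The rule extends to subspaces that switch or drift, and to the extraction of only $r$ features. In particular, a budget of order $r/\epsilon$ is necessary and sufficient to track a moving rank-$r$ subspace within a factor $1+\epsilon$, regardless of the stream length, dimension and conditioning.

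## I. Introduction

Kernel principal component analysis (KPCA) extracts nonlinear features by fitting a low-rank subspace to lifted data. The lifted vectors are accessible only through kernel evaluations, so the subspace must be expanded over stored data. For this reason, streaming methods discard data that are already well represented and evict old data once a budget is reached [1], [2].

Sheikholeslami, Berberidis and Giannakis [1] proposed tracking a time-varying rank-$r$ subspace in this way, and observed that budgets $B$ between $1.5r$ and $5r$ work well. Their convergence analysis covers unbudgeted iterations on independent data. Their removal rules are heuristic, and their approximation bounds are expressed through a fitting error that is not itself bounded. This leaves open whether any rule can compete with rank-$r$ KPCA on a budget proportional to $r$, and at what price.

Offline, volume sampling selects $B$ data whose span has at most $\frac{B+1}{B+1-r}$ times the rank-$r$ error [3], [4], but it needs the whole dataset. Streaming column selection [5] relies on an auxiliary sketch of explicit vectors, which kernel evaluations do not provide. Sequential kernel dictionaries [6] and online or sliding-window selection [7]–[9] have somewhat different objectives, and their size bounds grow with the stream length or a condition number.

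Online PCA has optimal regret bounds [10], [11], and nearly optimal ones with memory linear in the dimension [12]. Its iterates combine all past data, however, so their kernel versions store the stream. Random features [13], [14] give additive error, and the recent kernel tracker of [15] has no formal guarantee. We know of no earlier constant-factor guarantee on arbitrary streams for a kernel tracker whose budget depends on $r$ alone.

The present paper gives such a guarantee with the optimal factor. The problem is stated in Section II. Section III introduces a censoring and removal rule with ratio $\big(\frac{B+1}{B+1-r}\big)^2$. Section IV shows that no tracker does better on adaptive streams, and identifies the best ratio for streams fixed in advance. Section V treats moving subspaces, and Section VI reduces the number of features from $B$ to $r$.

Two ingredients of the rule are known. Admission in proportion to the residual is used in [7], and removal in proportion to the remaining squared volume is one step of reverse iterative volume sampling [16]. The new element is a normalization that joins them: an admitted vector is scaled so that the stored volume does not change. A single potential function then accounts for both steps, with no loss in the constant.

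## II. Preliminaries and Problem Statement

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$. The data $x_1,\dots,x_N$ have lifted vectors $\phi_1,\dots,\phi_N$ in the unit ball of a real Hilbert space $\mathcal H$. Fix $1\le r\le B$, and put
$$m:=B+1,\qquad \rho:=\frac{m}{m-r},\qquad A:=r\big(3\rho^2+\log(2BN)\big).$$
Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

A *tracker with budget $B$* maintains index sets with $\mathcal S_0=\emptyset$, $\mathcal S_n\subseteq\mathcal S_{n-1}\cup\{n\}$ and $|\mathcal S_n|\le B$. It may be randomized and may know $N$. Its error on $x_n$ is measured before $x_n$ can be stored:
$$\ell_n:=\operatorname{dist}^2\big(\phi_n,\operatorname{span}\{\phi_i:i\in\mathcal S_{n-1}\}\big).$$
The trackers constructed here evaluate the kernel only on stored and current data. The lower bounds hold even for trackers that may consult the entire past when choosing $\mathcal S_n$.

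Throughout, $P$ is an orthogonal projection of rank at most $r$, and $P^\perp=I-P$. Define
$$e_n(P):=\|P^\perp\phi_n\|^2,\qquad \mathrm{OPT}_r:=\min_P\sum_{n=1}^N e_n(P).$$
Thus $\mathrm{OPT}_r$ is the error of uncentered batch KPCA on the realized stream.

A stream is *oblivious* if it is fixed in advance. It is *adaptive* if $x_n$ may depend on the past, including the tracker's earlier random choices. Let $c_{\rm ad}(B,r)$ be the infimum of all $c$ for which trackers can guarantee
$$\mathbb E\sum_{n=1}^N\ell_n\le c\;\mathbb E\,\mathrm{OPT}_r+o(N)\tag{1}$$
uniformly over kernels and adaptive streams. Define $c_{\rm ob}(B,r)$ likewise for oblivious streams.

For dynamic data, the benchmark is a *reference sequence* $P_1,\dots,P_N$, where $P_n$ is chosen before the tracker's random choices at time $n$. On an oblivious stream every fixed sequence qualifies, including the best one in hindsight. We abbreviate $e_n=e_n(P_n)$.

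**Remark 1.** If the lifted vectors come from an orthonormal family, then $\ell_n$ indicates a cache miss, and a coordinate projection is a cache of size $r$. The problem therefore generalizes paging with unequal cache sizes [17].

## III. Volume-based Tracking on a Budget

### A. Censoring and budget maintenance

The state consists of $B$ slots. Slot $i$ holds a vector $\psi_i$, which is a multiple of a stored lifted vector, and a scalar $\mu_i>0$. In the *blank* state every slot holds $(\psi_i,\mu_i)=(0,1)$. Let
$$G:=[\langle\psi_i,\psi_j\rangle]_{i,j}+\operatorname{diag}(\mu_i).\tag{2}$$
With $k:=[\langle\psi_i,\phi_n\rangle]_i$, the regularized residual of $\phi_n$ is
$$\tilde\ell_n:=\kappa(x_n,x_n)-k^\top G^{-1}k=\min_c\Big\{\big\|\phi_n-\sum_i c_i\psi_i\big\|^2+\sum_i\mu_ic_i^2\Big\}.\tag{3}$$
Clearly $\ell_n\le\tilde\ell_n\le1$.

> **Algorithm 1: Volume-based tracking on a budget**
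>
> **Parameters:** $\delta\in[1/N,1]$, $\eta\in(0,1/3]$, $\theta\in\{0,1\}$, $q\in[0,1)$.
>
> Start from the blank state. For $n=1,\dots,N$:
>
> 1. Compute $\tilde\ell_n$, $\nu_n:=\delta+\theta\tilde\ell_n$ and $s_n:=\tilde\ell_n+\nu_n$.
> 2. With probability $1-\eta s_n$, censor $x_n$ and keep the state.
> 3. Otherwise *update*. With probability $q$, reset to the blank state. With probability $1-q$, *swap*:
>    - Append the slot $(\phi_n/\sqrt{s_n},\ \nu_n/s_n)$, and let $\bar G$ be the resulting $m\times m$ matrix (2).
>    - Put $g_i:=(\bar G^{-1})_{ii}$ and $Z:=\sum_i g_i$. Remove one of the $m$ slots, choosing slot $i$ with probability $p_i:=g_i/Z$.

This section uses $q=\theta=0$; the other settings are needed in Sections V and VI. In all cases $\delta\le\nu_n\le s_n\le3$. Hence $G_{ii}\le1+1/\delta$, and $\operatorname{tr}G\le2BN$.

The Schur complement of $G$ in $\bar G$ is $(\tilde\ell_n+\nu_n)/s_n=1$. By Cramer's rule, removing slot $i$ therefore leaves a matrix $G'$ with
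$$\det G'=g_i\det\bar G=g_i\det G.\tag{4}$$

### B. Performance analysis

The constant $\rho^2$ comes from the following inequality. It is related to the static maximum-volume bound of [18], which has the factor $(r+1)^2$ that $\rho^2$ takes at $B=r$.

**Lemma 1.** *Let $\bar G\succ0$ and $\bar E\succeq0$ be $m\times m$ matrices with $\operatorname{rank}(\bar G-\bar E)\le r$. Then*
$$\sum_{i=1}^m\bar E_{ii}\,(\bar G^{-1})_{ii}\ge\frac{(m-r)^2}{m}=\frac m{\rho^2}.$$

*Proof:* The sum is unchanged when both matrices undergo the same positive diagonal congruence. We may thus assume that $\bar G^{-1}$ has unit diagonal. The sum is then $\operatorname{tr}\bar E$, and $\operatorname{tr}\bar G^{-1}=m$. Take orthonormal vectors $u_1,\dots,u_{m-r}$ in the null space of $\bar G-\bar E$. Two applications of Cauchy–Schwarz give
$$\operatorname{tr}\bar E\ge\sum_ju_j^\top\bar Gu_j\ge\sum_j\frac1{u_j^\top\bar G^{-1}u_j}\ge\frac{(m-r)^2}{\sum_ju_j^\top\bar G^{-1}u_j}\ge\frac{(m-r)^2}{m}.\qquad\blacksquare$$

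For a given $P$, let
$$E:=[\langle P^\perp\psi_i,P^\perp\psi_j\rangle]_{i,j}+\operatorname{diag}(\mu_i),$$
and let $\bar E$ be its $m\times m$ counterpart during a swap. Both $G-E$ and $\bar G-\bar E$ are positive semidefinite of rank at most $r$. Write $\Delta$ for the change over one step. The appended diagonal entry of $\bar E$ is $(e_n(P)+\nu_n)/s_n$, so Lemma 1 yields
$$\mathbb E[\Delta\operatorname{tr}E\mid\text{swap}]\le\frac{e_n(P)+\nu_n}{s_n}-\frac{m}{\rho^2Z}.\tag{5}$$
Here and below, one-step expectations are also conditioned on the past and on $x_n$. Define the potential
$$\Phi_P:=\rho^2\operatorname{tr}E-\log\det G-(B-r)+r\log(2BN).$$

**Lemma 2.** *We have $\Phi_P\ge0$ in every state, and $\Phi_P\le A$ in the blank state. Moreover,*
$$\mathbb E[\Delta\Phi_P\mid\text{swap}]\le\frac{\rho^2(e_n(P)+\nu_n)}{s_n}-1.\tag{6}$$

*Proof:* Let $\lambda_1\ge\dots\ge\lambda_B$ be the eigenvalues of $G$. Since $G-E$ has rank at most $r$, Weyl's inequalities give $\operatorname{tr}E\ge\sum_{j>r}\lambda_j$. Now use $\rho^2\lambda_j-\log\lambda_j\ge1$ for $j>r$, and $\lambda_j\le2BN$ for $j\le r$. This gives $\Phi_P\ge0$.

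In the blank state, $\Phi_P=(\rho^2-1)B+r+r\log(2BN)$. This is at most $A$, because $(\rho-1)B\le\rho r$ implies $(\rho^2-1)B\le2\rho^2r$.

Finally, (4) and Jensen's inequality give
$$\mathbb E[-\Delta\log\det G\mid\text{swap}]=\sum_ip_i\log\frac1{g_i}\le\log\frac mZ\le\frac mZ-1.$$
Adding $\rho^2$ times (5) cancels $m/Z$ and proves (6). $\blacksquare$

**Proposition 1.** *Run Algorithm 1 with $q=\theta=0$ and $\eta=1/3$. The following hold for every adaptive stream and every $r\le B$.*

*(a) If $\delta=1/N$, then for every fixed $P$,*
$$\mathbb E\sum_n\ell_n\le\rho^2\,\mathbb E\sum_ne_n(P)+4A.$$
*On an oblivious stream, the expected error is thus at most $\rho^2\,\mathrm{OPT}_r+4A$.*

*(b) If $\delta=N^{-1/3}$, then*
$$\mathbb E\sum_n\ell_n\le\rho^2\,\mathbb E\,\mathrm{OPT}_r+4\rho^2\sqrt r\,N^{2/3}+3A.$$

*Proof:* Let $\mathbb E_n$ denote expectation over the random choices at time $n$. A swap occurs with probability $\eta s_n$, so (6) gives, for all $P$ simultaneously,
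$$\mathbb E_n\Delta\Phi_P\le\eta\big[\rho^2(e_n(P)+\delta)-s_n\big].\tag{7}$$
Summing over $n$ and using Lemma 2 gives
$$\mathbb E\sum_ns_n\le\rho^2\,\mathbb E\sum_ne_n(P)+\rho^2\delta N+3A.$$
Part (a) follows from $\ell_n\le s_n$ and $\rho^2\le A$.

In (b) the minimizing $P$ is random, so the fluctuations must be controlled uniformly in $P$. Let $C:=\sum_i\psi_i\otimes\psi_i$. Then $\Phi_P=\Phi_0-\rho^2\langle P,C\rangle_{HS}$, where $\Phi_0$ is the potential at $P=0$. At time $n$, define the bounded martingale differences
$$\xi_n:=\Delta\Phi_0-\mathbb E_n\Delta\Phi_0,\qquad \Xi_n:=\Delta C-\mathbb E_n\Delta C.$$
Sum (7) and use $\|P\|_{HS}\le\sqrt r$. On every realization and for every $P$,
$$\eta\sum_ns_n\le\eta\rho^2\sum_n\big(e_n(P)+\delta\big)+A+\sum_n\xi_n+\rho^2\sqrt r\,\Big\|\sum_n\Xi_n\Big\|_{HS}.\tag{8}$$

A swap that appends $\psi$ and removes $\psi'$ has $\|\Delta C\|_{HS}^2\le\|\psi\|^4+\|\psi'\|^4$. Each appended vector is removed at most once, and the one appended at time $n$ has $\|\psi\|^4\le s_n^{-2}$. Orthogonality of martingale differences therefore gives
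$$\mathbb E\Big\|\sum_n\Xi_n\Big\|_{HS}^2\le\mathbb E\sum_n\|\Delta C\|^2_{HS}\le2\,\mathbb E\sum_n\frac{\eta s_n}{s_n^2}\le\frac{2\eta N}{\delta}.$$
Minimize (8) over $P$, take expectations and divide by $\eta$. The excess over $\rho^2\,\mathbb E\,\mathrm{OPT}_r$ is at most $\rho^2\delta N+3A+\rho^2\sqrt{6rN/\delta}$, which proves (b). $\blacksquare$

### C. Complexity analysis

Algorithm 1 keeps at most $B$ data and $O(B^2)$ scalars between steps. Evaluating (3) takes $B+1$ kernel evaluations and $O(B^2)$ operations. A swap updates $G^{-1}$ in $O(B^2)$ operations by the block inversion formulas. The upper bounds above also hold for $\tilde\ell_n$, so the coefficients $G^{-1}k$ already give a reconstruction with the stated accuracy. In the setting of Proposition 1(a), an oblivious stream causes only $O(\rho^2\,\mathrm{OPT}_r+A)$ updates in expectation.

## IV. Optimality of the Ratio

**Proposition 2.** *For all $1\le r\le B$,*
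$$c_{\rm ad}(B,r)=\Big(\frac{B+1}{B+1-r}\Big)^2.$$
*No deterministic tracker achieves a smaller ratio, even on oblivious streams.*

*Proof:* The upper bound is Proposition 1(b). For the lower bound, let $M$ be a rank-$r$ orthogonal projection on $\mathbb R^m$ whose diagonal entries all equal $r/m$. It exists by the Schur–Horn theorem, since a constant vector is majorized by every vector with the same sum.

For $0<\sigma<1$, let $a_1,\dots,a_m$ be the columns of $M+\sigma(I-M)$, and use the linear kernel. These vectors have norm at most one, and
$$\|(I-M)a_i\|^2=\sigma^2/\rho.$$
Their Gram matrix has inverse $M+\sigma^{-2}(I-M)$. The squared distance from $a_i$ to the span of the others is the reciprocal of the $i$-th diagonal entry of this inverse, namely
$$\frac{\rho\sigma^2}{1+(\rho-1)\sigma^2}.\tag{9}$$

At each time, present an $a_i$ that is not stored; one exists because $m>B$. Then every $\ell_n$ is at least (9), whereas $\mathrm{OPT}_r\le N\sigma^2/\rho$. Thus (1) forces $c\ge\rho^2/(1+(\rho-1)\sigma^2)$, and we let $\sigma\to0$. Against a deterministic tracker, this stream can be written down in advance. $\blacksquare$

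For example, the budget $B=5r$ costs a factor below $25/16$. Ratio $1+\epsilon$ is attainable exactly when $B+1\ge r/(1-(1+\epsilon)^{-1/2})$, a threshold asymptotic to $2r/\epsilon$.

Randomization can improve the ratio on oblivious streams. Let $c_{\rm off}(B,r)$ be the least $c$ such that every finite family of vectors has at most $B$ members whose span fits the family with total error at most $c\,\mathrm{OPT}_r$. Guruswami and Sinop [4] proved that $c_{\rm off}(B,r)\le\rho$.

**Proposition 3.** *For all $1\le r\le B$,*
$$1+\frac rB\le c_{\rm ob}(B,r)=c_{\rm off}(B,r)\le\rho.$$

*Proof:* See the Appendix. $\blacksquare$

Hence ratio $1+\epsilon$ requires $B\ge r/\epsilon$ even on oblivious streams. The tracker behind Proposition 3 serves only to identify the ratio, as its $o(N)$ term is far larger than the logarithmic term in Proposition 1(a).

## V. Dynamic Subspace Tracking

When the reference subspace moves, $\Phi_P$ can jump by a large amount. Occasional resets allow the potential to be truncated. A reference sequence has *at most $J$ switches* if, on every realization, $P_n\ne P_{n-1}$ for at most $J$ indices.

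**Lemma 3.** *Let $q>0$. Let $\Theta_P\ge0$ be a function of the state that is at most $A$ in the blank state. Suppose that*
$$\mathbb E[\Delta\Theta_{P_n}\mid\text{swap}]\le u_n/s_n,$$
*where $u_n\ge-s_n$ is determined before the random choices at time $n$. If the reference sequence has at most $J$ switches, then*
$$-\mathbb E\sum_nu_n\le q(A+1)\,\mathbb E\sum_ns_n+\frac{A+J/q}{\eta}.\tag{10}$$

*Proof:* Put $\hat\Theta:=\min\{\Theta_{P_n},1/q\}$. If $\Theta_{P_n}<1/q$, an update changes $\hat\Theta$ in expectation by at most
$$(1-q)u_n/s_n+qA\le u_n/s_n+q(A+1).$$
If $\Theta_{P_n}\ge1/q$, a swap cannot increase $\hat\Theta$. The expected change in an update is then at most $q(A-1/q)=qA-1\le u_n/s_n+qA$.

In both cases, step $n$ changes $\hat\Theta$ in expectation by at most $\eta[u_n+q(A+1)s_n]$. Each switch adds at most $1/q$. Since $\hat\Theta$ starts at no more than $A$ and stays nonnegative, summation gives (10). $\blacksquare$

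**Proposition 4.** *Let $0<\epsilon\le1$, and run Algorithm 1 with $\theta=0$, $\delta=1/N$, $\eta=1/3$ and $q=\epsilon/(2A+2)$. For every adaptive stream and every reference sequence with at most $J$ switches,*
$$\mathbb E\sum_n\ell_n\le(1+\epsilon)\rho^2\,\mathbb E\sum_ne_n+O\big((J+1)A/\epsilon\big).$$

*Proof:* By Lemma 2, we may apply Lemma 3 to $\Theta_P=\Phi_P$ with $u_n=\rho^2(e_n+\delta)-s_n$. For any admissible $\eta$, this gives
$$\Big(1-\frac\epsilon2\Big)\mathbb E\sum_ns_n\le\rho^2\,\mathbb E\sum_ne_n+O\Big(\frac{(J+1)A}{\epsilon\eta}\Big).\tag{11}$$
It remains to use $\ell_n\le s_n$ and $(1-\epsilon/2)^{-1}\le1+\epsilon$. $\blacksquare$

Gradual drift requires no change to the algorithm.

**Corollary 1.** *Suppose that, for every $J$, a tracker has expected error at most $c\,\mathbb E\sum_ne_n+(J+1)\Gamma$ against all reference sequences with at most $J$ switches. Let $0<\epsilon\le1$. Against any reference sequence with $\sum_{n\ge2}\|P_n-P_{n-1}\|_{\rm op}\le V$, its expected error is at most*
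$$(1+\epsilon)c\,\mathbb E\sum_ne_n+\Gamma+3(cN/\epsilon)^{1/3}(\Gamma V)^{2/3}.$$

*Proof:* The case $V=0$ is immediate. For $t>0$, let $P'_1=P_1$. Set $P'_n=P_n$ if $\|P_n-P'_{n-1}\|_{\rm op}>t$, and $P'_n=P'_{n-1}$ otherwise. This reference sequence has at most $V/t$ switches, and
$$e_n(P'_n)\le(\sqrt{e_n}+t)^2\le(1+\epsilon)e_n+2t^2/\epsilon.$$
Apply the hypothesis with $t=(\epsilon\Gamma V/(cN))^{1/3}$. $\blacksquare$

The tracker needs to know neither $J$ nor $V$.

## VI. Rank-$r$ Feature Extraction on a Budget

So far the whole stored span has been used. The formulation in [1] asks for a subspace of dimension only $r$ inside it. We first show that the span contains a good subspace of this dimension, and then learn it online.

### A. A low-rank subspace within the stored span

For a given $P$, define the analogue of (3) for the unexplained components, and an error bound built from it:
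$$\tilde e_n:=\min_c\Big\{\big\|P^\perp\big(\phi_n-\sum_ic_i\psi_i\big)\big\|^2+\sum_i\mu_ic_i^2\Big\},\qquad L_n:=e_n(P)+\tilde\ell_n-\tilde e_n.$$
Since $0\le\tilde e_n\le e_n(P)$,
$$\tilde\ell_n\le L_n\le e_n(P)+s_n,\qquad s_n\le2L_n+\delta.\tag{12}$$

**Lemma 4.** *The stored span contains a subspace $\mathcal Q$ of dimension at most $r$, depending only on the state and on $P$, such that $\operatorname{dist}^2(\phi_n,\mathcal Q)\le L_n$ for every possible $\phi_n$.*

*Proof:* Let $R:=(I+\sum_i\mu_i^{-1}\psi_i\otimes\psi_i)^{-1}$. Then $0\preceq R\preceq I$, and $I-R$ maps into the stored span. By the matrix inversion lemma, $\langle v,Rv\rangle$ is the minimum in (3) with $v$ in place of $\phi_n$.

Take $\mathcal Q:=\operatorname{range}((I-R)P)$, and put $z=P\phi_n$ and $y=P^\perp\phi_n$. Since $R^2\preceq R$,
$$\begin{aligned}\operatorname{dist}^2(\phi_n,\mathcal Q)\le\|y+Rz\|^2&\le\|y\|^2+2\langle y,Rz\rangle+\langle z,Rz\rangle\\&=e_n(P)+\tilde\ell_n-\langle y,Ry\rangle.\end{aligned}$$
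Applying $P^\perp$ inside the norm in the minimization for $\langle y,Ry\rangle$ shows that $\langle y,Ry\rangle\ge\tilde e_n$. $\blacksquare$

The excess $\tilde\ell_n-\tilde e_n$ is controlled by a second potential. With $\beta:=2r\rho^2/m$, let
$$\Theta_P:=\beta\operatorname{tr}E+\log\frac{\det E}{\det G}+r\log(4BN).$$

**Lemma 5.** *Let $\theta=1$. Then $\Theta_P\ge0$ in every state, $\Theta_P\le A$ in the blank state, and*
$$\mathbb E[\Delta\Theta_P\mid\text{swap}]\le\frac{\beta(e_n(P)+\nu_n)+\tilde e_n-\tilde\ell_n}{s_n}.\tag{13}$$

*Proof:* When $\theta=1$, every $\mu_i$ is at least $1/2$, so $E\succeq I/2$ and $\bar E\succeq I/2$. At most $r$ eigenvalues of $E^{-1}G$ differ from one, and all are at most $4BN$. Hence $\Theta_P\ge0$. The blank value is $\beta B+r\log(4BN)\le A$.

Appending a slot preserves $\det G$ and multiplies $\det E$ by $(\tilde e_n+\nu_n)/s_n$. By $\log t\le t-1$, it changes $\log(\det E/\det G)$ by at most $(\tilde e_n-\tilde\ell_n)/s_n$. The removal then changes this quantity in expectation by
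$$\sum_ip_i\log\frac{(\bar E^{-1})_{ii}}{g_i}\le\frac{\operatorname{tr}(\bar E^{-1}-\bar G^{-1})}{Z}\le\frac{2r}{Z}.$$
The last step holds because $\bar E^{-1}-\bar G^{-1}$ has rank at most $r$ and lies between $0$ and $2I$. Adding $\beta$ times (5) cancels $2r/Z$ and gives (13). $\blacksquare$

### B. Learning the subspace

We use the following result of Warmuth and Kuzmin [10]. In dimension $d>r$, their online PCA algorithm with rate $a>0$ draws a rank-$r$ projection from a distribution determined by the past inputs. On any sequence in the unit ball, the sum of its expected squared errors is at most
$$\frac{aL^*+(d-r)\log\frac d{d-r}}{1-e^{-a}}\le(1+a)L^*+\Big(1+\frac1a\Big)r,\tag{14}$$
where $L^*$ is the error of the best fixed rank-$r$ projection. If $d\le r$, we simply use the whole space. As in [10], the datum $x_n$ may depend on the past but not on the draw made at time $n$.

**Proposition 5.** *Let $c_*=1+\rho^2$. If $B+1\ge6r$, one may instead take*
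$$c_*=\frac{1+\beta}{1-\beta}=1+\frac{4r}{B}+O\Big(\frac{r^2}{B^2}\Big).$$
*For each $0<\epsilon\le1$, there is a tracker with budget $B$ and $O(B^2)$ further scalars that selects, before seeing $x_n$, a subspace $\mathcal L_n$ of its stored span with $\dim\mathcal L_n\le r$. For every adaptive stream and every reference sequence with at most $J$ switches, it satisfies*
$$\mathbb E\sum_n\operatorname{dist}^2(\phi_n,\mathcal L_n)\le(1+\epsilon)c_*\,\mathbb E\sum_ne_n+O\big((J+1)\,rA/\epsilon^3\big).$$

*Proof:* Run Algorithm 1 with $\delta=1/N$ and $\eta=\epsilon^2/(4r)$, and evaluate $L_n$ at $P=P_n$. We first show that
$$\mathbb E\sum_nL_n\le(1+\epsilon)c_*\,\mathbb E\sum_ne_n+O\Big(\frac{(J+1)A}{\epsilon\eta}\Big).\tag{15}$$
For the first value of $c_*$, take $\theta$ and $q$ as in Proposition 4, and combine (11) with (12).

For the second value, note that $m\ge6r$ gives $\beta<1/2$. Take $\theta=1$ and $q=\epsilon/(8A+8)$, and let $u_n$ be the numerator in (13). Then $u_n\ge-\tilde\ell_n\ge-s_n$. Since $\nu_n\le\delta+L_n$,
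$$-u_n\ge(1-\beta)L_n-(1+\beta)e_n-\beta\delta.$$
Lemma 3 and (12) now yield
$$\Big(1-\beta-\frac\epsilon4\Big)\mathbb E\sum_nL_n\le(1+\beta)\,\mathbb E\sum_ne_n+1+\frac{A+J/q}{\eta}.$$
As $1-\beta-\epsilon/4\ge(1-\beta)(1-\epsilon/2)$, this proves (15).

Next, project each $\phi_n$ onto the stored span and feed the result to the algorithm of [10] with rate $\epsilon$. The coordinates of this projection in an orthonormal basis are computable from kernel evaluations. Let $\mathcal L_n$ be the subspace drawn, and let $f_n\le1$ be its error on the projected vector, averaged over the draw. By Pythagoras, the quantity to be bounded is
$$W:=\mathbb E\sum_n(\ell_n+f_n).$$

Restart this inner algorithm after every update of Algorithm 1, and whenever the sum of the $f_n$ since its last restart reaches $1/\eta$. If there are $U$ updates, the restarts divide time into at most $1+U+\eta\sum_nf_n$ epochs.

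At most $J$ epochs contain a switch, and each of them contributes at most $1+1/\eta$ to $\sum_nf_n$. In any other epoch the subspace $\mathcal Q$ of Lemma 4 is fixed, so (14) applies with $L^*$ at most the epoch's sum of $L_n-\ell_n$. These differences are nonnegative by (12). Therefore
$$\sum_nf_n\le(1+\epsilon)\sum_n(L_n-\ell_n)+\frac{2r}\epsilon\Big(1+U+\eta\sum_nf_n\Big)+J\Big(1+\frac1\eta\Big).$$
By (12), $\mathbb EU=\eta\,\mathbb E\sum_ns_n\le\eta(1+2\,\mathbb E\sum_nL_n)$. Since $2r\eta/\epsilon=\epsilon/2$, it follows that
$$\Big(1-\frac\epsilon2\Big)W\le(1+2\epsilon)\,\mathbb E\sum_nL_n+O\big((J+1)r/\epsilon^2\big).$$
Substitute (15), and rescale $\epsilon$ by an absolute constant. $\blacksquare$

Thus $B=O(r/\epsilon)$ stored data suffice to extract $r$ features within a factor $1+\epsilon$ of a switching rank-$r$ subspace, with an additive cost per switch that is logarithmic in $N$. Corollary 1 extends this to drifting subspaces. The order of the budget is optimal by Proposition 3, because $\operatorname{dist}^2(\phi_n,\mathcal L_n)\ge\ell_n$.

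## VII. Concluding Remarks

On adaptive streams, a budget of $B$ stored data costs exactly the factor $\big(\frac{B+1}{B+1-r}\big)^2$ relative to rank-$r$ KPCA. On oblivious streams it costs the same factor as offline subset selection. Budgets proportional to the rank, which [1] supported by experiments, are therefore sufficient on arbitrary data when censoring and removal follow Algorithm 1.

Two finer questions are not settled here. The additive terms are not claimed to be optimal. Also, when only $r$ features may be output, the best ratio against a fixed reference subspace on adaptive streams is located only between $1+2r/B$ and $1+4r/B$, to first order in $r/B$.

## Appendix

*Proof of Proposition 3:* For a finite multiset $X$ in the unit ball and an orthogonal projection $\Pi$, let $\operatorname{err}(\Pi,X)$ be the average of $\|\phi-\Pi\phi\|^2$ over $X$. Let $\operatorname{opt}(X)$ be its minimum over projections of rank at most $r$.

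**Lower bounds.** A guarantee for all oblivious streams also holds, by averaging, for random streams independent of the tracker.

First draw the stream independently and uniformly from $X$. Then $\mathbb E\ell_n$ is at least the smallest average error attained by the span of at most $B$ members of $X$, while $\mathbb E\,\mathrm{OPT}_r\le N\operatorname{opt}(X)$. Hence $c_{\rm ob}\ge c_{\rm off}$.

Next, take orthonormal vectors $w_1,\dots,w_r,v_1,\dots,v_N$. Let $\phi_n=\sqrt{1-\sigma^2}\,w_{j_n}+\sigma v_n$, with labels $j_n$ independent and uniform on $\{1,\dots,r\}$. Then $\mathrm{OPT}_r\le N\sigma^2$. If $k$ stored data have label $j_n$, then
$$\ell_n=\sigma^2+\frac{\sigma^2(1-\sigma^2)}{k(1-\sigma^2)+\sigma^2}.$$
This is convex and decreasing in $k$, and $\mathbb Ek\le B/r$. Thus $\mathbb E\ell_n\ge\sigma^2\big(1+(1-\sigma^2)r/B\big)$. Letting $\sigma\to0$ gives $c_{\rm ob}\ge1+r/B$.

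**Upper bound.** Put $c=c_{\rm off}$ and fix $0<\alpha<1$. We use the principle that a bounded sequence looks nearly stationary at a random time scale, which we take from Drucker [19].

Let $D(X)$ be the average over $X$ of the pair $(\|\phi\|^2,\phi\otimes\phi)$, with the Hilbert–Schmidt norm on the second entry. Then $\|D(X)\|^2\le2$. Call $X$ and $Y$ *close* if $\|D(X)-D(Y)\|\le\alpha/\sqrt m$. In that case $|\operatorname{err}(\Pi,X)-\operatorname{err}(\Pi,Y)|\le\alpha$ for every $\Pi$ of rank at most $B$, and $|\operatorname{opt}(X)-\operatorname{opt}(Y)|\le\alpha$.

**Step 1.** There is $p=p(\alpha,B)>0$ such that, for every $X$, the projection $\Pi$ onto the span of $B$ independent uniform draws from $X$ satisfies
$$\operatorname{err}(\Pi,X)\le c\big(\operatorname{opt}(X)+\alpha\big)+\alpha\tag{16}$$
with probability at least $p$.

To see this, draw a sample $Y$ of size $t$ from $X$. Given the draws at any $B$ fixed positions, the errors of their span on the other draws are independent, lie in $[0,1]$, and have mean $\operatorname{err}(\Pi,X)$. Apply Hoeffding's inequality to each of these $\binom tB$ spans, and to the principal subspace of $X$. For a large enough $t=t(\alpha,B)$, with probability at least $1/2$,

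- $\operatorname{err}(\Pi,X)\le\operatorname{err}(\Pi,Y)+\alpha$ for all these spans, and
- $\operatorname{opt}(Y)\le\operatorname{opt}(X)+\alpha$.

On this event, the definition of $c_{\rm off}$ applied to $Y$ provides a span satisfying (16). By symmetry, we may take $p=\frac12\binom tB^{-1}$.

**Step 2.** Let $T=\lceil p^{-1}\log(1/\alpha)\rceil$, and fix an integer $K\ge2T\lceil1/\alpha\rceil/\alpha$. A *frame* $X$ consists of $K$ consecutive blocks of equal length. It is *regular* if each of its blocks is close to $X$.

A *trial* occupies two blocks. In the first, the tracker clears its memory and stores the data at $B$ independent uniform positions. In the second, it measures the average error of their span. Within a frame, the tracker runs $T$ trials for each of the thresholds $\alpha,2\alpha,\dots,\lceil1/\alpha\rceil\alpha$, in this order. It stops at the first trial whose measured error does not exceed the current threshold, and keeps those data until the frame ends. The search always stops, and it occupies at most an $\alpha$ fraction of the frame.

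In a regular frame, Step 1 shows that each trial, independently and with probability at least $p$, has measured error at most $c\operatorname{opt}(X)+(2c+3)\alpha$. With probability at least $1-\alpha$, the search therefore stops at a threshold no larger than $c\operatorname{opt}(X)+(2c+4)\alpha$. The retained span then has error at most $c\operatorname{opt}(X)+(2c+5)\alpha$ on $X$. Including the trials and the failure event, the expected average error in the frame is at most $c\operatorname{opt}(X)+(2c+7)\alpha$.

**Step 3.** Let $h=\lceil2Km/\alpha^3\rceil$. Choose $j$ uniformly from $\{0,\dots,h-1\}$, and use blocks of length $K^j$ and frames of length $K^{j+1}$. At an additive cost of $K^h$, we may assume that $K^h$ divides $N$.

For a uniformly random time, let $D_i$ be the value of $D$ on the aligned block of length $K^i$ containing it. The sequence $D_h,\dots,D_0$ is a martingale, so
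$$\sum_{i<h}\mathbb E\|D_i-D_{i+1}\|^2\le2.$$
In an irregular frame, at least a $1/K$ fraction of the times have $\|D_j-D_{j+1}\|^2>\alpha^2/m$. The expected fraction of irregular frames is thus at most $2Km/(h\alpha^2)\le\alpha$.

Finally, the sum of $|X|\operatorname{opt}(X)$ over the frames is at most $\mathrm{OPT}_r$. Therefore
$$\mathbb E\sum_n\ell_n\le c\,\mathrm{OPT}_r+(2c+8)\alpha N+K^h.$$
Since $K$ and $h$ depend only on $\alpha$ and $B$, letting $\alpha\to0$ slowly enough with $N$ proves $c_{\rm ob}\le c_{\rm off}$. $\blacksquare$

## References

[1] F. Sheikholeslami, D. Berberidis, and G. B. Giannakis, "Large-scale kernel-based feature extraction via low-rank subspace tracking on a budget," arXiv:1601.07947.

[2] L. Csató and M. Opper, "Sparse on-line Gaussian processes," *Neural Computation*, 2002.

[3] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, 2006.

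[4] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," *Proc. SODA*, 2012.

[5] M. B. Cohen, C. Musco, and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," arXiv:1511.07263.

[6] D. Calandriello, A. Lazaric, and M. Valko, "Pack only the essentials: Adaptive dictionary learning for kernel ridge regression," arXiv:2604.22386.

[7] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam, "Residual based sampling for online low rank approximation," *Proc. FOCS*, 2019.

[8] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou, "Near optimal linear algebra in the online and sliding window models," arXiv:1805.03765.

[9] D. P. Woodruff and T. Yasuda, "New subset selection algorithms for low rank approximation: Offline and online," arXiv:2304.09217.

[10] M. K. Warmuth and D. Kuzmin, "Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension," *J. Mach. Learn. Res.*, vol. 9, 2008.

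[11] J. Nie, W. Kotłowski, and M. K. Warmuth, "Online PCA with optimal regrets," arXiv:1306.3895.

[12] G. Buzaglo, D. Garber, E. Hazan, and O. Shamir, "Nearly optimal online PCA with linear memory," arXiv:2612.21107.

[13] M. Ghashami, D. Perry, and J. M. Phillips, "Streaming kernel principal component analysis," arXiv:1512.05059.

[14] E. Ullah, P. Mianjy, T. V. Marinov, and R. Arora, "Streaming kernel PCA with $\tilde O(\sqrt n)$ random features," arXiv:1808.00934.

[15] K. Lokere and J. Fossaceca, "Rotation-based subspace tracking for robust kernel PCA on streaming data," arXiv:2609.15488.

[16] M. Dereziński and M. K. Warmuth, "Reverse iterative volume sampling for linear regression," *J. Mach. Learn. Res.*, vol. 19, 2018.

[17] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[18] S. A. Goreinov and E. E. Tyrtyshnikov, "Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm," *Doklady Mathematics*, 2011.

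[19] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.
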